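# Adaptive Incentive Design with Costly Incentives: Optimal Approximation in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an operator who adjusts linear incentives for learning players when the social cost depends on the incentives as well as on the strategies. The game is monotone, its equilibrium is unique and Lipschitz in the incentives, and incentives may have either sign. The social cost is nonnegative, smooth and strongly convex on the whole space, and $\kappa$ is the product of its condition numbers in the two arguments. The operator's problem is nonconvex. We give a slow mechanism that observes only the players' strategies. Whenever their learning tracks the equilibrium, it converges globally to an outcome costing at most $1+\sqrt\kappa$ times the optimum. Guaranteeing any smaller factor is NP-hard, even when the game is fully known.

For convex potential games the corresponding threshold is
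$$K_{\rm pot}=\frac{\sqrt\kappa}{2\arctan\frac{\sqrt\kappa}{\sqrt\kappa+2}}.$$
A second mechanism approaches this factor from observed equilibria, and beating it is NP-hard in routing games with affine latencies and listed routes. For $\kappa=1$ the two thresholds are $2$ and $1/\arctan(3/4)\approx1.554$. In unconstrained aggregative games with interaction strength $\rho<1$ and a quadratic incentive cost, the threshold over all nonnegative smooth convex strategy costs is $1/(1-\rho^2)$.

## 1 Introduction

Taxes, tolls and subsidies let an operator influence self-interested users whose costs it does not know. They are also costly to use: large interventions strain budgets and distort other decisions. An operator must therefore weigh a better equilibrium against the incentives needed to sustain it [6, 7], usually while the users are still learning how to respond.

Maheshwari, Kulkarni, Wu and Sastry [1] proposed to move incentives slowly toward the players' current externalities. Their mechanism does not depend on the players' learning rule, and its fixed point is globally optimal even when the equilibrium social cost is nonconvex in the incentives. This requires a social cost that depends on strategies alone. They left open the design of such mechanisms when the cost also depends on the incentives. In that setting, both the full externality charge and a local minimum of the operator's objective can be worse than optimal by an arbitrary factor (Appendix A).

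We determine how much of the global guarantee can be kept in monotone games with a unique, Lipschitz equilibrium, for nonnegative convex social costs with known curvature bounds. Our mechanism applies to atomic and non-atomic games. It runs more slowly than the players learn, and it needs no access to their costs or learning rule.

We first show that the mechanism has a unique fixed point, whose cost is within an explicit factor $K$ of the global optimum (Theorem 1). If only monotonicity is known and the social cost is strongly convex, then $K=1+\sqrt\kappa$. The mechanism converges from every initial condition when play tracks the equilibrium. Under equilibrium play the rate is geometric and independent of the dimension (Theorem 2). We then prove that improving on $K$ is NP-hard (Theorem 3). In the worst case, a complete description of the game thus gives a polynomial-time operator no better ratio than observing play does, unless P = NP.

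We apply these ideas to two classes of games. In unconstrained aggregative games with a quadratic incentive cost, the factor is at most $1/(1-\rho^2)$, however ill-conditioned the strategy cost is (Proposition 4). Even in quadratic games, beating $K$ requires a number of observed equilibria linear in the number of players (Proposition 5). In routing games, and in convex potential games generally, the potential permits a better mechanism for strongly convex costs. The exact threshold there is $K_{\rm pot}$ (Theorem 6).

Section 2 gives the model and the mechanism, Section 3 the general results, and Section 4 the applications. Section 5 concludes.

### 1.1 Related Works

**Adaptive Incentive Design:** The externality update of [1] and the social-gradient method of [2] minimize costs that depend only on strategies. Hypergradient methods [5] need equilibrium sensitivities, and their global guarantees assume convexity of the induced objective. Other schemes estimate parametric models of the players [3, 4]. We use neither induced convexity nor a parametric model.

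**Costly Interventions:** Sandmo [6] studied corrective taxes when revenue matters. Galeotti, Golub and Goyal [7] characterize optimal interventions with quadratic cost in a known linear-quadratic network game. Cole, Dodis and Roughgarden [8] prove hardness results for routing when taxes count toward the cost. Paccagnan and Gairing [9] show that taxes attain the optimal approximation factor in atomic congestion games. Our conclusion is similar in form, but their taxes are costless and are computed from the known game.

**Approximations of Bilevel Programs:** Li et al. [10] bound programs with equilibrium constraints from both sides using a model of the followers. Work on performative prediction [11] and feedback optimization [12] analyzes fixed points of updates that ignore or approximate the response. We know of no matching upper and lower approximation bounds for the problem studied here.

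**Convex Representations of Monotone Maps:** Several of our tools are classical. The lower bound on the optimum in Theorem 1 rests on the idea behind Fitzpatrick's function [15]. The passage to an equilibrium uses Minty's resolvent [14], which yields the factor 2 for an isotropic quadratic cost directly. Related resolvent inequalities appear in [16, 17]. For potential games we penalize the value-function reformulation [13] and use the formula for the derivative of a Moreau envelope in its parameter [18, Section 3.1]. The reductions start from Label Cover [20, 21]. Our contributions are the adaptive mechanisms, the general sharp factors and the matching lower bounds.

### Notations

Norms are Euclidean. A map $W$ is $\alpha$-strongly monotone if $\langle W(u)-W(v),u-v\rangle\ge\alpha\|u-v\|^2$ for all $u,v$, and monotone if this holds with $\alpha=0$. We write $\Delta$ for the difference of a quantity at two points, $t_+=\max\{t,0\}$ and $1/0=\infty$.

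## 2 Model

### 2.1 Static Games

**Atomic Games.** Player $i\in\{1,\dots,n\}$ chooses $x_i$ in a closed interval $X_i$ and pays $\ell_i(x)+p_ix_i$, where $\ell_i$ is convex and differentiable in $x_i$. Put $X=\prod_iX_i$ and $F_i=\nabla_{x_i}\ell_i$.

**Non-atomic Games.** Finitely many populations distribute their mass over finitely many actions, each of which uses a subset of $n$ resources. The vector $x$ of resource loads ranges over a polytope $X$. Each user of resource $e$ pays $F_e(x)+p_e$. Pricing actions individually is the case in which every action is its own resource.

In both cases, an equilibrium under $p\in\mathbb R^n$ is a point $x^*(p)\in X$ with
$$\langle F(x^*(p))+p,\;x-x^*(p)\rangle\ge0\qquad\forall x\in X.$$
Let $\mathcal G=\{(x^*(p),p):p\in\mathbb R^n\}$. For constants $\mu,\sigma\ge0$ with $\mu\sigma<1$, define
$$Q(x,p)=\langle p+\mu x,\;x+\sigma p\rangle=\mu\|x\|^2+(1+\mu\sigma)\langle x,p\rangle+\sigma\|p\|^2.$$
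Let $\mathbf Q$ be the symmetric matrix with $Q(z)=\langle z,\mathbf Qz\rangle$.

**Assumption 1.** The equilibrium $x^*(p)$ exists, is unique, and is $L_*$-Lipschitz in $p$. Moreover, $Q(z-z')\le0$ for all $z,z'\in\mathcal G$.

The second condition holds with $\mu=\sigma=0$ whenever $F$ is monotone, and with $\sigma=0$ whenever $F$ is $\mu$-strongly monotone. A positive $\sigma$ is a lower bound on responsiveness. In all cases the condition implies
$$\langle\Delta x^*,\Delta p\rangle\le0.\tag{1}$$

The operator has a social cost $\Phi(x,p)$, with optimal value $\Phi^*=\inf_{\mathcal G}\Phi$. Put
$$P_-(x,p)=m_x\|x\|^2+m_p\|p\|^2,\qquad P_+(x,p)=L_x\|x\|^2+L_p\|p\|^2.$$

**Assumption 2.** The function $\Phi:\mathbb R^{2n}\to[0,\infty)$ is differentiable, and for all $z,u$,
$$\tfrac12P_-(u)\le\Phi(z+u)-\Phi(z)-\langle\nabla\Phi(z),u\rangle\le\tfrac12P_+(u).$$
Here $0\le m_x\le L_x$, $0<m_p\le L_p$, $L_x>0$ and $m_x+\mu>0$.

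The function $\Phi$ need not be separable. We call $\mu,\sigma,m_x,m_p,L_x,L_p$ the *parameters*. They determine
$$\tau=\min_{s>0}\frac{L_x+L_ps^2}{(s+\mu)(1+\sigma s)},\qquad \nu=\inf_{\mu<c<1/\sigma}\frac{m_x+m_pc^2}{(c-\mu)(1-\sigma c)}>0,\qquad K=1+\frac\tau\nu.\tag{2}$$
For $\mu=\sigma=0$ we get $\tau=2\sqrt{L_xL_p}$ and $\nu=2\sqrt{m_xm_p}$. Hence
$$K=1+\sqrt\kappa,\qquad\text{where }\kappa=\frac{L_xL_p}{m_xm_p}.$$
For example, $\Phi=\frac12\|x-\zeta\|^2+\frac\lambda2\|p\|^2$ gives $K=2$ for every target $\zeta$ and every $\lambda>0$.

We record two consequences of (2). For scalars, $Q(x,p)<0$ exactly when $x\ne0$ and $p=-cx$ with $\mu<c<1/\sigma$. Summing over coordinates gives
$$P_-+\nu Q\ge0.\tag{3}$$
Next, the cross coefficient of $Q$ is positive, so $Q/P_+$ attains its maximum on $\mathbb R^2\setminus\{0\}$ at a vector $(1,s)$ with $s>0$. Fix this $s$, which is the minimizer in (2). The form $P_+-\tau Q$ is positive semidefinite and vanishes at $(1,s)$. Therefore every vector $d=(\xi,s\xi)$ with $\xi\in\mathbb R^n$ satisfies
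$$\tau\mathbf Qd=(L_x\xi,\;L_ps\xi),\qquad P_+(d)=\tau Q(d).\tag{4}$$

### 2.2 Coupled Strategy and Incentive Update

**Strategy update.** As in [1], the players follow a rule $f:\mathbb R^{2n}\to X$ that the operator does not know:
$$x_{k+1}=(1-\gamma_k)x_k+\gamma_kf(x_k,p_k),\qquad x_0\in X.\tag{5}$$

**Incentive update.** The operator posts $p_k$ and keeps a *reference pair* $z_k=(y_k,\pi_k)$. This is a strategy and an incentive that need not form an equilibrium. With a constant $\eta>0$, the updates are
$$p_{k+1}=(1-\beta_k)p_k+\beta_k\big(\pi_k+s(x_k-y_k)\big),\tag{6}$$
$$z_{k+1}=z_k-\eta\beta_k\Big(\nabla\Phi(z_k)-\frac\nu\tau\Big(\frac{L_x}{s}(p_k-\pi_k),\;L_p(p_k-\pi_k)\Big)\Big).\tag{7}$$
Update (6) pushes prices up where play exceeds the reference. Update (7) balances the cost of the reference pair against its distance from an equilibrium.

**Information environment.** The operator uses its own objective, the parameters and the observed strategies. It does not query the players' costs or their derivatives.

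## 3 General Results

### 3.1 Fixed point analysis

A *fixed point* is a triple $(x^\dagger,p^\dagger,z^\dagger)$ with $x^\dagger=x^*(p^\dagger)$ that is stationary under (6)–(7). Put $d=(x^\dagger,p^\dagger)-z^\dagger$. By (4), stationarity means
$$d=(\xi,s\xi)\ \text{ for some }\xi,\qquad\nabla\Phi(z^\dagger)=\nu\mathbf Qd.\tag{8}$$

**Theorem 1.** *Under Assumptions 1 and 2 there is exactly one fixed point, and it satisfies*
$$\Phi(x^\dagger,p^\dagger)\le K\Big(\Phi(z^\dagger)+\frac\nu2Q(d)\Big)\le K\Phi^*.$$

The term in parentheses is observable. The operator therefore also obtains a certified lower bound on $\Phi^*$.

**Relation to externality pricing.** Suppose that $\Phi=\Phi_0(x)+\frac\lambda2\|p\|^2$ and $L_p=\lambda$. Then (8) gives
$$x^\dagger=y^\dagger+\frac{K-1}{L_x}\nabla\Phi_0(y^\dagger),\qquad p^\dagger=t\nabla\Phi_0(y^\dagger),\qquad t=\frac{Ks}{L_x}.$$
Thus $p^\dagger=t\nabla\bar\Phi_0(x^\dagger)$, where $\bar\Phi_0$ is the Moreau envelope of $\Phi_0$ with parameter $(K-1)/L_x$. At an interior equilibrium $F(x^\dagger)=-p^\dagger$, so
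$$p^\dagger=\frac t{1+t}\big(\nabla\bar\Phi_0(x^\dagger)-F(x^\dagger)\big).$$
The mechanism then charges a fixed fraction of the externality of [1], computed for a smoothed social cost.

*Proof of Theorem 1.* We first prove existence and uniqueness. By (1), the map $p\mapsto p-sx^*(p)$ is 1-strongly monotone, and it is Lipschitz. By Lemma 7, for each $z=(y,\pi)$ there is a unique $\bar p(z)$ with
$$\bar p(z)-sx^*(\bar p(z))=\pi-sy.$$
Strong monotonicity makes $\bar p$ Lipschitz with constant $\sqrt{1+s^2}$. Define
$$d(z)=\big(x^*(\bar p(z)),\bar p(z)\big)-z=\Big(\frac{\bar p(z)-\pi}s,\;\bar p(z)-\pi\Big),\qquad H(z)=\nabla\Phi(z)-\nu\mathbf Qd(z).$$
Fixed points correspond to zeros of $H$. The map $H$ is Lipschitz, with a constant depending only on the parameters.

Assumption 1 gives $Q(\Delta z+\Delta d)\le0$, and (4) gives $Q(\Delta d)\ge0$. Hence $-2\langle\mathbf Q\Delta d,\Delta z\rangle\ge Q(\Delta z)$, and
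$$\langle\Delta H,\Delta z\rangle\ge P_-(\Delta z)+\frac\nu2Q(\Delta z)=\frac12P_-(\Delta z)+\frac12(P_-+\nu Q)(\Delta z).$$
Both terms on the right are nonnegative by (3). If both vanish, then $\Delta\pi=0$ and $(m_x+\nu\mu)\|\Delta y\|^2=0$, so $\Delta z=0$. Thus $H$ is $\alpha$-strongly monotone, where $\alpha>0$ is the least eigenvalue of a $2\times2$ matrix determined by the parameters. By Lemma 7, $H$ has exactly one zero.

Next we bound $\Phi^*$ from below. Let $z^\dagger+u\in\mathcal G$. Since $z^\dagger+d\in\mathcal G$, we have $Q(u-d)\le0$, that is, $2\langle\mathbf Qd,u\rangle\ge Q(u)+Q(d)$. By (8) and (3),
$$\Phi(z^\dagger+u)\ge\Phi(z^\dagger)+\nu\langle\mathbf Qd,u\rangle+\tfrac12P_-(u)\ge\Phi(z^\dagger)+\frac\nu2Q(d).$$
This is the second inequality of the theorem.

Finally, (4) and (8) give, for every real $t$,
$$0\le\Phi(z^\dagger+td)\le\Phi(z^\dagger)+\Big(\nu t+\frac{\tau t^2}2\Big)Q(d).$$
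Taking $t=-\nu/\tau$ yields $\frac\nu2Q(d)\le\frac\tau\nu\Phi(z^\dagger)$. Taking $t=1$ then yields
$$\Phi(x^\dagger,p^\dagger)\le\Phi(z^\dagger)+\frac\nu2Q(d)+\frac{\nu+\tau}2Q(d)\le\Big(1+\frac\tau\nu\Big)\Big(\Phi(z^\dagger)+\frac\nu2Q(d)\Big).\qquad\square$$

### 3.2 Convergence to the fixed point

We use the usual two-timescale conditions on the players' learning.

**Assumption 3.** The rule $f$ is Lipschitz. For each $p$, the point $x^*(p)$ is globally asymptotically stable for $\dot x=f(x,p)-x$. The step sizes lie in $(0,1)$ and satisfy $\sum\gamma_k=\sum\beta_k=\infty$, $\sum(\gamma_k^2+\beta_k^2)<\infty$ and $\beta_k/\gamma_k\to0$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $\bar\beta=(1+sL_*)^{-2}$. There are $\eta,c>0$, depending only on the parameters, for which the following hold from every initial condition.*

1. *Suppose that $\beta_k\le\bar\beta$ eventually, $\sum\beta_k=\infty$ and $\|x_k-x^*(p_k)\|\to0$. Then $(x_k,p_k,z_k)$ converges to the fixed point, however the $x_k$ are generated.*
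2. *If $x_k=x^*(p_k)$ and $\beta_k=\bar\beta$ for all $k$, the distance to the fixed point is $O((1-c\bar\beta)^k)$.*
3. *Under Assumption 3, the updates (5)–(7) converge to the fixed point if $X$ is compact or if the iterates are bounded.*

*Proof.* Choose $\Lambda\ge\sqrt{1+s^2}$ that bounds the Lipschitz constant of $H$ and the norm of the map $u\mapsto\frac\nu\tau(L_xu/s,L_pu)$. Then $\Lambda\ge\alpha$. Set $\eta=\alpha/(20\Lambda^3)$ and $c=\eta\alpha/4$. Write
$$a_k=\|z_k-z^\dagger\|,\qquad b_k=\|p_k-\bar p(z_k)\|,\qquad\epsilon_k=\|x_k-x^*(p_k)\|,$$
and consider a step with $\beta_k\le\bar\beta$.

The direction in (7) differs from $H(z_k)$ by at most $\Lambda b_k$. Lemma 7 gives
$$a_{k+1}\le(1-\eta\alpha\beta_k/2)a_k+\eta\Lambda\beta_kb_k.$$
We also have $\|z_{k+1}-z_k\|\le\eta\Lambda\beta_k(a_k+b_k)$.

Up to an error $s\beta_k\epsilon_k$, update (6) is a step of size $\beta_k$ for the map $p\mapsto p-sx^*(p)-\pi_k+sy_k$. This map is 1-strongly monotone and $(1+sL_*)$-Lipschitz, and its zero is $\bar p(z_k)$. Since $\bar p$ is $\Lambda$-Lipschitz,
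$$b_{k+1}\le(1-\beta_k/2)b_k+\eta\Lambda^2\beta_k(a_k+b_k)+s\beta_k\epsilon_k.$$
Let $V_k=(4\Lambda^2/\alpha)a_k+b_k$. Using $\eta(\Lambda^2+4\Lambda^3/\alpha)\le1/4$ and $c\le1/4$, we obtain
$$V_{k+1}\le(1-c\beta_k)V_k+s\beta_k\epsilon_k.\tag{9}$$
Part 2 follows. If $\sum\beta_k=\infty$, then (9) gives $\limsup V_k\le(s/c)\limsup\epsilon_k$, which proves part 1.

For part 3, compactness of $X$ bounds $\epsilon_k$, and hence bounds $V_k$ by (9). The iterates are therefore bounded in either case. We apply Borkar's tracking lemma [19, Chapter 6, Lemma 1]. It concerns bounded two-timescale iterations with Lipschitz drifts and step sizes as in Assumption 3. If the fast dynamics has a globally asymptotically stable equilibrium that is Lipschitz in the slow variable, the lemma says that the distance to that equilibrium tends to zero. With slow variable $(p_k,z_k)$ it gives $\epsilon_k\to0$, and part 1 applies. $\square$

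### 3.3 Optimality of the approximation factor

**Theorem 3.** *Fix rational parameters and $\varepsilon>0$. Given an explicit atomic game and social cost satisfying Assumptions 1 and 2, it is NP-hard to find $p$ with $\Phi(x^*(p),p)\le(K-\varepsilon)\Phi^*$. This holds even if $X=\mathbb R^n$, $\Phi$ is a separable quadratic, $L_*$ is bounded by a constant, and each player interacts with a bounded number of others.*

The construction has two layers of players. The operator can move the downstream players by pricing them directly. It can also move them through the upstream players, but finding a useful upstream intervention requires solving Label Cover.

*Proof.* For $\mu<c<1/\sigma$, define over scalars
$$A(c)=\max_{cx+p=1}Q(x,p),\qquad B(c)=\min_{cx+p=1}P_+(x,p).$$
Both are finite, positive and continuous in $c$, because $Q(1,-c)<0$.

Let $c_0=L_x/(L_ps)$. The vector $(1,-c_0)$ is $P_+$-orthogonal to $(1,s)$, and hence $Q$-orthogonal to it by (4). Since $Q$ is indefinite and $Q(1,s)>0$, we have $Q(1,-c_0)<0$. So $\mu<c_0<1/\sigma$. At $c_0$ both extrema are attained at the same multiple of $(1,s)$, which gives $B(c_0)/A(c_0)=\tau$.

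Fix a small $\delta>0$. Choose a rational $c$ such that $\tau'=B(c)/A(c)$ is within $\delta$ of $\tau$, and write $A=A(c)$. Choose a rational $c'\in(\mu,1/\sigma)$ such that, with $q=-Q(1,-c')>0$, the ratio $P_-(1,-c')/q$ lies in $[\nu,\nu+\delta]$.

Take a Label Cover instance with soundness $\delta$, with the functions $\psi_u$ and the norm $\|\cdot\|_V$ of Lemma 8. Choose a rational $\theta>0$ with $\theta^2\le q|V|/(A|U|)$, close enough to equality that
$$\nu':=\frac{P_-(1,-c')\,|V|}{\theta^2A|U|}\in[\nu,\nu+2\delta].$$

There is an upstream player for each $j\in V\times\Sigma_V$ and a downstream player for each $u\in U$. Writing $x'$ for the vector of upstream strategies, their costs are
$$\ell_j=\frac{c'}2x_j^2,\qquad\ell_u=\frac c2x_u^2-x_u\big(1-\psi_u(\theta x')\big).$$
The social cost is
$$\Phi=\frac12\sum_uP_+(x_u,p_u)+\frac12\sum_jP_-(x_j,p_j),$$
which satisfies Assumption 2. The unique equilibrium is given by
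$$c'x_j+p_j=0,\qquad cx_u+p_u=1-\psi_u(\theta x').$$
Lemma 8(a) gives $\sum_u(\Delta\psi_u)^2\le(q/A)\|\Delta x'\|^2$. So $L_*$ is bounded by a constant, and any two points of $\mathcal G$ satisfy
$$Q(\Delta x,\Delta p)\le A\sum_u(\Delta\psi_u)^2-q\|\Delta x'\|^2\le0.$$
Assumption 1 therefore holds.

The operator can induce any value of $w=\theta x'$. Minimizing over the downstream incentives gives
$$\frac{2\Phi^*}{A|U|}=\min_w\Big\{\tau'\,\mathbb E_u(1-\psi_u(w))^2+\nu'\|w\|_V^2\Big\}.\tag{10}$$
If the instance is satisfiable, Lemma 8(b) bounds (10) above by
$$\min_{t\ge0}\{\tau'(1-t)^2+\nu't^2\}=\frac{\tau'}{1+\tau'/\nu'}.\tag{11}$$
If its value is at most $\delta$, Lemma 8(c) bounds (10) below by
$$\min_{t\ge0}\{\tau'(1-2\sqrt\delta\,t)+\nu't^2\}=\tau'(1-\delta\tau'/\nu').\tag{12}$$
The ratio of (12) to (11) tends to $K$ as $\delta\to0$. The cost of a given $p$ is computable in polynomial time. For small $\delta$, a $(K-\varepsilon)$-approximation would therefore distinguish the two cases. $\square$

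## 4 Applications

### 4.1 Atomic Aggregative Games

Let $X=\mathbb R^n$ and $\ell_i(x)=\frac12q_ix_i^2+x_iN_i(x_{-i})$, where $q_i>0$ and $N_i$ aggregates the strategies of the other players. The game is *quadratic* if every $N_i$ is linear, which is the model of [1, Section 4.1]. We say that the game has *interaction strength* $\rho\in(0,1)$ if $x\mapsto F(x)-x$ is $\rho$-Lipschitz. When all $q_i=1$, this means that $N$ is $\rho$-Lipschitz.

**Proposition 4.** *Let the game have interaction strength $\rho$. Let $\Phi=\Phi_0(x)+\frac\lambda2\|p\|^2$, where $\lambda>0$ and $\Phi_0\ge0$ is convex with $L_x$-Lipschitz gradient. Then Assumptions 1 and 2 hold with $\mu=1-\rho$, $\sigma=1/(1+\rho)$, $m_x=0$ and $m_p=L_p=\lambda$. The fixed point satisfies*
$$\Phi(x^\dagger,p^\dagger)\le\frac{\Phi^*}{1-\rho^2}.$$
*For rational $\rho$ and $\lambda$, guaranteeing any smaller constant factor over this class, with $L_x$ unrestricted, is NP-hard.*

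In a known quadratic game the operator's problem is convex. The factor $K$ is still a barrier for an operator who must learn a large game from few observations.

**Proposition 5.** *Fix the parameters and $\varepsilon>0$. There is $\vartheta>0$ such that, for all large $n$, some separable quadratic $\Phi$ satisfying Assumption 2 has the following property. Consider any randomized mechanism that knows $\Phi$ and learns about the game only from the equilibria of at most $\vartheta n$ adaptively chosen incentives. Its output has expected cost at least $(K-\varepsilon)\Phi^*$ in some quadratic game with $n+1$ players that satisfies Assumption 1 with $L_*$ bounded independently of $n$.*

Proposition 4 follows by evaluating (2). Proposition 5 replaces the labeling in Theorem 3 by a random direction. Both proofs are in Appendix B.

### 4.2 Non-atomic Traffic Routing

In a routing game the resources are the edges of a directed graph. Each population has a set of admissible paths, and $F_e(x)=l_e(x_e)$ is the latency of edge $e$. If the latencies are continuous with slopes at least $1/L_*$, Assumption 1 holds with $\mu=\sigma=0$.

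These are *convex potential games*: $F=\nabla T$ for a convex function $T$. In any such game satisfying Assumption 1, the function
$$g(p)=\min_{x\in X}\{T(x)+\langle p,x\rangle\}$$
is concave, with $\nabla g=x^*$. We use this structure to improve on $1+\sqrt\kappa$.

Assume $m_x>0$, and choose the units of $x$ and $p$ so that $L_x=L_p=1$. Define
$$\omega=\sqrt{m_xm_p}=\kappa^{-1/2},\qquad\chi(\omega)=2\omega\arctan\frac1{1+2\omega},\qquad K_{\rm pot}=\frac1{\chi(\omega)}.$$

The mechanism has two stages. It uses a constant $\omega'$ slightly below $\omega$ and a large constant $S$. The first stage runs gradient descent in $z=(y,\pi)$ and ascent in $p$ on
$$\mathcal L(z,p)=\Phi(z)+\omega'\Big[g(p)-g(\pi)-\langle p-\pi,y\rangle-\frac{\|p-\pi\|^2}{2S}\Big].\tag{13}$$
The gradient of $\mathcal L$ depends on the game only through $x^*(p)$ and $x^*(\pi)$. The operator observes these by posting the two tolls in turn and letting the travelers adjust. The second stage freezes $z$, runs (6) for each slope $s$ in a grid of $[0,S]$, and keeps the best outcome.

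**Theorem 6.** *Fix $m_x,m_p\in(0,1]$, $L_x=L_p=1$, $\mu=\sigma=0$ and $\varepsilon>0$.*

1. *Consider a convex potential game and a social cost satisfying Assumptions 1 and 2. Suppose that each equilibrium is observed with error at most $\delta$. With a budget of $N\ge C$ posted incentives, the two-stage mechanism returns $p$ with*
$$\Phi(x^*(p),p)\le(K_{\rm pot}+\varepsilon)\Phi^*+C\big(e^{-N/C}\Phi(x^*(0),0)+\delta^2\big).$$
*The constant $C$ depends only on $\varepsilon,m_x,m_p,L_*$ and is polynomial in $L_*$.*
2. *For rational $m_x,m_p$, it is NP-hard to find tolls of cost at most $(K_{\rm pot}-\varepsilon)\Phi^*$. This holds in routing games with explicitly listed paths, affine latencies, polynomially bounded $L_*$, and a separable quadratic $\Phi$ satisfying Assumption 2.*

Both parts reduce to one planar problem, solved in Lemma 9. In part 1, the penalty in (13) bounds an area swept out as the slope varies. If every slope gives an expensive equilibrium, that area must fill a corner of a disc. In part 2, the demand curve for one edge is a quarter circle, and the same area is the subsidy needed to divert travelers onto detours that are hard to find. The proof is in Appendix C.

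## 5 Concluding Remarks

Once incentives are costly, exact global optimization is NP-hard under our assumptions. Adaptive mechanisms that observe only play nevertheless attain the best worst-case factors available in polynomial time, unless P = NP. These are $K$ for monotone games and, up to an arbitrarily small loss, $K_{\rm pot}$ for convex potential games.

Our guarantees use incentives of either sign and a cost that is nonnegative on the whole space. The thresholds for nonnegative tolls remain open. So does the threshold for potential games with known $\mu>0$. We also do not know whether Theorem 6(2) persists when every path in the network is admissible.

## Appendix A. Counter-examples

Consider one player and $\Phi=\frac12(x^2+p^2)$, so that Theorem 1 guarantees the factor 2.

Let $X=\mathbb R$ and $\ell(x)=(x-1)^2/(2\epsilon)$. Charging the full externality $\nabla_x\Phi-\ell'$ has the fixed point $x=0$, $p=1/\epsilon$, which costs $1/(2\epsilon^2)$. Posting $p=0$ costs $1/2$.

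Now let $X=[0,1]$ and $\ell(x)=\epsilon(x-2)^2/2$. Then $x^*(p)$ is the projection of $2-p/\epsilon$ onto $[0,1]$. The point $p=0$ is a strict local minimizer of $\Phi(x^*(p),p)$, with cost $1/2$. Posting $p=2\epsilon$ costs $2\epsilon^2$.

Both ratios diverge as $\epsilon\to0$.

## Appendix B. Proofs of Results in Section 4.1

### B.1 Proof of Proposition 4

The equilibrium equation $x=-p-(F(x)-x)$ is a contraction. Its solution is therefore unique and $(1-\rho)^{-1}$-Lipschitz in $p$. For the stated parameters,
$$(1+\rho)Q(x,p)=\|x+p\|^2-\rho^2\|x\|^2.$$
Since $p=-F(x)$ on $\mathcal G$, the condition on $Q$ in Assumption 1 is equivalent to interaction strength $\rho$.

Substituting $t=1/c$ in (2) gives
$$\nu=\frac\lambda{\max_t(1-\mu t)(t-\sigma)}=\frac{4\lambda\mu}{(1-\mu\sigma)^2}=\frac{\lambda(1-\rho)(1+\rho)^2}{\rho^2}.$$
Letting $s\to\infty$ in (2) gives $\tau\le\lambda(1+\rho)$. Hence $K\le1/(1-\rho^2)$, and Theorem 1 applies.

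As $L_x\to\infty$, the value $\tau$ stays bounded, so the minimizing $s$ tends to infinity. Thus $\tau\to\lambda(1+\rho)$ and $K\to1/(1-\rho^2)$. The instances of Theorem 3 have the form required here, which proves hardness. $\square$

### B.2 Proof of Proposition 5

Take $c,c',A,q,\tau'$ and the form of $\Phi$ from the proof of Theorem 3. Use $n$ upstream players and one downstream player. Set $\theta^2=q/A$, $\nu'=P_-(1,-c')/q$ and $\psi(w)=\langle v,w\rangle$, where $v$ is a uniformly random unit vector. Both assumptions hold as before. Translating the downstream strategy by $1/c$ removes its linear cost term and makes the game quadratic. For every $v$, the quantity $2\Phi^*/A$ equals (11).

Consider a deterministic mechanism making $N<n$ observations. Each observation reveals only $\langle v,w\rangle$ for a vector $w$ that the mechanism chooses. Apply Gram–Schmidt to these vectors and to the output, adding a new direction whenever a vector depends on the earlier ones. This gives orthonormal $e_1,\dots,e_{N+1}$, where $e_j$ is determined by $(\langle v,e_i\rangle)_{i<j}$.

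By rotation invariance, the numbers $\langle v,e_j\rangle$ are distributed as the first $N+1$ coordinates of $v$. So $\delta_v=\sum_j\langle v,e_j\rangle^2$ has mean $(N+1)/n$. The output satisfies $\psi(w)\le\sqrt{\delta_v}\|w\|$, and the calculation in (12) applies with $\delta_v$ in place of $\delta$. The expected ratio to $\Phi^*$ is at least
$$\Big(1+\frac{\tau'}{\nu'}\Big)\Big(1-\frac{N+1}n\cdot\frac{\tau'}{\nu'}\Big).$$
This exceeds $K-\varepsilon$ when $(\tau',\nu')$ is close to $(\tau,\nu)$ and $(N+1)/n$ is small. For a randomized mechanism, average also over its random choices, and then fix a suitable $v$. $\square$

## Appendix C. Proofs of Results in Section 4.2

### C.1 Proof of Theorem 6(1)

Choose $0<\omega'<\omega$ and $S$ such that
$$m_x(m_p-\omega'/S)>\omega'^2,\qquad\chi':=\chi(\omega')-\omega'/S\ge(K_{\rm pot}+\varepsilon/2)^{-1}.$$
Note that $\chi'<1$. Since $\Phi\ge0$ and $L_x=L_p=1$, we have $\|\nabla\Phi\|^2\le2\Phi$. In particular, $\sqrt{2\Phi}$ is 1-Lipschitz.

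**Step 1: a lower bound on the optimum.** For $s>0$, define
$$\Gamma_s(z)=\max_p\Big[g(p)-g(\pi)-\langle p-\pi,y\rangle-\frac{\|p-\pi\|^2}{2s}\Big].$$
By concavity of $g$, this function vanishes on $\mathcal G$.

The function $\mathcal L$ is strongly concave in $p$. It is also strongly convex in $z$. Indeed, $\Phi-\frac12P_-$ and $-g$ are convex, and the remaining quadratic part in $z$ is the positive definite form
$$\tfrac12m_x\|y\|^2+\omega'\langle y,\pi\rangle+\tfrac12(m_p-\omega'/S)\|\pi\|^2.$$
So $\mathcal L$ has a unique saddle point. Its component $z=(y,\pi)$ minimizes $\Phi+\omega'\Gamma_S$. Fix this $z$ from now on. Then
$$\Phi(z)+\omega'\Gamma_S(z)\le\Phi^*.\tag{14}$$

**Step 2: the path of equilibria.** The maximizer $p_s$ in $\Gamma_s(z)$ solves
$$p_s=\pi+s\xi_s,\qquad\xi_s=x^*(p_s)-y.$$
It is thus the rest point of (6) with slope $s$. Put $p_0=\pi$ and $\xi_0=x^*(\pi)-y$, and let $\hat z_s=z+(\xi_s,s\xi_s)\in\mathcal G$.

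By (1), $\langle\xi_s-\xi_0,s\xi_s\rangle\le0$, so $\|\xi_s\|\le\|\xi_0\|$. The map $p\mapsto p-s(x^*(p)-y)-\pi$ is 1-strongly monotone. It vanishes at $p_s$ and equals $(s'-s)\xi_{s'}$ at $p_{s'}$. Therefore
$$\|p_s-p_{s'}\|\le|s-s'|\,\|\xi_0\|.\tag{15}$$
The envelope theorem gives $\partial_s\Gamma_s=\frac12\|\xi_s\|^2$. Concavity of $g$ gives $0\le\Gamma_s\le\frac s2\|\xi_0\|^2$. Hence
$$\Gamma_S(z)=\frac12\int_0^S\|\xi_s\|^2\,ds.\tag{16}$$

**Step 3: some point of the path is good.** Let $M=\min_{0\le s\le S}\Phi(\hat z_s)$. We claim that
$$\chi'M\le\Phi^*.\tag{17}$$
If $M\le\Phi(z)$, this follows from (14). Otherwise put
$$a=\|\nabla_x\Phi(z)\|,\qquad b=\|\nabla_p\Phi(z)\|,\qquad\phi_0=\Phi(z)-\tfrac12(a^2+b^2)\ge0.$$
Write $M=\phi_0+r^2/2$ with $r>\sqrt{a^2+b^2}$. Assumption 2 and the Cauchy–Schwarz inequality give, for $0\le s\le S$,
$$M\le\Phi(\hat z_s)\le\phi_0+\tfrac12(a+\|\xi_s\|)^2+\tfrac12(b+s\|\xi_s\|)^2.$$
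So the ray $t\mapsto(a+t,b+st)$ leaves the region
$$\Omega=\{(u,v):u\ge a,\ v\ge b,\ u^2+v^2\le r^2\}$$
no later than $t=\|\xi_s\|$.

The area element in the coordinates $(t,s)$ is $t\,dt\,ds$. By (16), the part of $\Omega$ with slope at most $S$ has area at most $\Gamma_S(z)$. The rest lies in a triangle of area $r^2/(2S)$. Applying (14), and then Lemma 9 scaled by $r$, we obtain
$$\Phi^*\ge\phi_0+\tfrac12(a^2+b^2)+\omega'\operatorname{area}(\Omega)-\frac{\omega'r^2}{2S}\ge\phi_0+\chi'\frac{r^2}2\ge\chi'M.$$

**Step 4: finitely many inexact observations.** Below, $C$ denotes constants of the kind allowed in the theorem, and $\Phi^0=\Phi(x^*(0),0)\ge\Phi^*$. Since $\nabla g$ is $L_*$-Lipschitz,
$$\Gamma_S(z)\ge\frac{\|\xi_0\|^2}{2(L_*+1/S)}.$$
Together with (14), this gives $\|\xi_0\|^2\le C\Phi^*$. Fix a small $\varepsilon'>0$. By (15), a uniform grid of $C$ slopes approximates every $\hat z_s$ to within $\varepsilon'\sqrt{\Phi^*}$.

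The map $(\nabla_z\mathcal L,-\nabla_p\mathcal L)$ is $C^{-1}$-strongly monotone and $C$-Lipschitz. Two observations evaluate it with error at most $C\delta$. Start the first stage with both tolls zero and with the observed untolled equilibrium as the reference strategy. There the map has norm at most $C(\sqrt{\Phi^0}+\delta)$. By Lemma 7, $k$ steps bring the reference pair within distance
$$E=C\big(e^{-k/C}\sqrt{\Phi^0}+\delta\big)$$
of $z$.

For each slope in the grid, run (6) for $k$ steps of size $(1+SL_*)^{-2}$, starting from the reference toll. The rest point is $(1+S)$-Lipschitz in the reference pair, and the initial distance to it is at most $S\|\xi_0\|+CE$. Apply Lemma 7 again and enlarge $C$. The resulting equilibrium pair and its observation then both lie within $E$ of $\hat z_s$.

The mechanism returns the toll $p$ with the least observed cost. Since $\sqrt{2\Phi}$ is 1-Lipschitz,
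$$\sqrt{2\Phi(x^*(p),p)}\le\sqrt{2M}+\varepsilon'\sqrt{\Phi^*}+3E.$$
Now use (17) and the inequality $(u+v)^2\le(1+\varepsilon')u^2+(1+1/\varepsilon')v^2$, with $\varepsilon'$ small enough. At most $Ck$ incentives are posted, so the stated bound follows. $\square$

### C.2 Proof of Theorem 6(2)

**Construction.** Let $a=a(\omega)$ be as in Lemma 9. Fix a large integer $J$ and put $h=1/J$. For $j=1,\dots,J$, let $t_j$ be $\sqrt{1-(jh)^2}$ rounded up to a multiple of $h$, and put
$$r_j=(t_j-a)_++3h\le4.$$
Take a Label Cover instance with soundness $\delta\le\omega h^5/8$ and left degree $D$. Define
$$n_j^0=\sqrt{\frac{m_p}{m_x}}\;\frac{r_j|V|}{hD^2}.$$
By taking disjoint copies of the instance, we may assume that $n_j^0\ge2/h$. Choose integers $n_j\in[n_j^0,(1+h)n_j^0]$.

The *shared* edges are vertex-disjoint and of two kinds:

- a central edge $0$, with free-flow latency zero;
- edges $(j,l,v,\mathsf b)$ for $j\le J$, $l\le n_j$, $v\in V$ and $\mathsf b\in\Sigma_V$, each with free-flow latency $h/(n_jD)$.

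For each type $j$ and each $u\in U$ there are $N_0$ populations of mass $h/(N_0|U|)$. Each type thus has mass $h$, and the total mass is one. Every population has its own origin and destination and three kinds of path:

- a *central path*, through edge $0$;
- a *direct path*, consisting of one private edge of free-flow latency $t_j$;
- for each $\mathsf a\in\Sigma_U$, a *detour*, which uses a private edge of free-flow latency $t_j$ and all edges $(j,l,v,\varphi_{uv}(\mathsf a))$ with $l\le n_j$ and $v\sim u$.

A detour has free-flow latency $t_j+h$. Consecutive pieces of each path are joined by private edges of free-flow latency zero. Let $R$ bound the number of private edges of one population. It does not depend on $N_0$, so we may set $N_0=\lceil R/(m_ph^2)\rceil$.

Give every latency the slope $h/(Dn)$, where $n$ is the number of edges. Congestion then adds at most $h/D$ to any path, and $L_*\le Dn/h$. The social cost is
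$$\Phi=\frac12(x_0^2+p_0^2)+\frac12\sum_{e\ne0}(m_xx_e^2+m_pp_e^2).$$
The instance has polynomial size.

**Satisfiable case.** Let $(\mathsf b_v)$ be the labels of $V$ in a satisfying labeling. Put $p_0=a$. For each type with $jh>a$, subsidize every edge $(j,l,v,\mathsf b_v)$ by $q_j=r_j/(n_jD)$. Set all other tolls to zero.

Each population of such a type has a fully subsidized detour. Its cost is at most
$$t_j+h-r_j+h/D\le\min\{t_j,a\}-h,$$
so it is strictly cheaper than the central and direct paths. Any detour that is not fully subsidized loses at least $r_j/D\ge3h/D$ of the subsidy, and is also strictly worse.

Hence each of the $n_j|V|$ subsidized edges of type $j$ carries flow $\bar x=hD/|V|$, and the other shared edges of that type carry none. We have
$$\frac{\sqrt{m_x}\,\bar x}{\sqrt{m_p}\,q_j}=\frac{n_j}{n_j^0}\in[1,1+h].$$
So the shared edges of type $j$ contribute at most
$$(1+h)\,\omega\,n_j|V|\,\bar xq_j=(1+h)\,\omega hr_j$$
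to $\Phi$.

The remaining types have total mass at most $a$ and use no detour. Thus $x_0\le a$. The private edges contribute at most $Rh/(N_0|U|)\le h$. Altogether,
$$\Phi^*\le a^2+\omega\int_a^1\big(\sqrt{1-u^2}-a\big)_+\,du+O(h)=\frac{\chi(\omega)}2+O(h),\tag{18}$$
where the equality is the equality case of Lemma 9.

**Case of value at most $\delta$.** Consider any tolls of cost at most $1/2$. They satisfy $\|p\|^2\le1/m_p$. Call a population *exceptional* if at least one of the following holds:

- the absolute tolls on its private edges sum to more than $h$;
- the absolute tolls on the shared edges of one of its detours sum to more than $h$.

By the Cauchy–Schwarz inequality, at most $R/(m_ph^2)$ populations meet the first condition. Their total mass is at most $h$.

For the second condition, fix $j$ and put $w_{v,\mathsf b}=\sum_l|p_{j,l,v,\mathsf b}|$. The condition reads $D\psi_u(w)>h$. We have
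$$D^2\|w\|_V^2\le\frac{D^2n_j}{m_p|V|}\le\frac8{h\omega}.$$
Lemma 8(c) gives $\mathbb E_u[D\psi_u(w)]\le h^2$. By Markov's inequality, at most a fraction $h$ of each type meets the condition. The exceptional populations therefore have total mass at most $2h$.

For any other population of type $j$, the central path costs at most $p_0+2h$, and every other path costs at least $t_j-h$. Such a population uses only the central path unless $t_j\le p_0+3h$.

Let $j$ be the least integer with $jh>x_0+2h$, so that $jh\le x_0+3h$. If $j\le J$, the non-exceptional mass of the first $j$ types exceeds $x_0$. Some of it avoids the central edge. Since $t_1\ge\dots\ge t_J$, we get $\sqrt{1-(jh)^2}\le p_0+3h$. Hence
$$(x_0+3h)^2+(|p_0|+3h)^2\ge1.$$
This also holds if $j>J$. It follows that $\sqrt{x_0^2+p_0^2}\ge1-5h$, and therefore
$$\Phi^*\ge\tfrac12(1-5h)^2.\tag{19}$$

The ratio of (19) to (18) tends to $K_{\rm pot}$ as $h\to0$. The cost of given tolls is computable in polynomial time by convex quadratic programming. A $(K_{\rm pot}-\varepsilon)$-approximation would thus distinguish the two cases. $\square$

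## Appendix D. Auxiliary Results

**Lemma 7.** *Let $W:\mathbb R^m\to\mathbb R^m$ be $\alpha$-strongly monotone and $\Lambda$-Lipschitz, with $\alpha>0$, and let $0<t\le\alpha/\Lambda^2$. Then $w\mapsto w-tW(w)$ is a contraction with factor $1-t\alpha/2$, so $W$ has a unique zero. If each evaluation of $W$ has error at most $e$, the errors add at most $2e/\alpha$ to the resulting bound on the distance of the iterates from that zero.*

*Proof.* We have
$$\|\Delta w-t\Delta W\|^2\le(1-2t\alpha+t^2\Lambda^2)\|\Delta w\|^2\le(1-t\alpha)\|\Delta w\|^2.$$
The remaining claims follow from Banach's theorem and a geometric series. $\square$

A *Label Cover* instance consists of a biregular bipartite graph on $U\cup V$ with left degree $D$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\varphi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. Its *value* is the largest fraction of edges on which a labeling satisfies $\varphi_{uv}(\mathsf a_u)=\mathsf b_v$.

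We use the following consequence of the PCP theorem and parallel repetition [20], in the regular form given in [21]. For every $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $\delta$, with alphabet sizes and degrees depending only on $\delta$. We call $\delta$ the *soundness*.

**Lemma 8.** *For $w\in\mathbb R^{V\times\Sigma_V}$, define*
$$\psi_u(w)=\max_{\mathsf a\in\Sigma_U}\frac1D\sum_{v\sim u}w_{v,\varphi_{uv}(\mathsf a)},\qquad\|w\|_V^2=\frac{\|w\|^2}{|V|}.$$
*With $u$ uniform in $U$, the following hold.*

- *(a) $\mathbb E_u(\psi_u(w)-\psi_u(w'))^2\le\|w-w'\|_V^2$.*
- *(b) If the value is $1$, there is $w$ with $\|w\|_V=1$ and $\psi_u(tw)=t$ for all $u$ and all $t\ge0$.*
- *(c) If the value is at most $\delta$, then $\mathbb E_u\psi_u(w)\le\sqrt\delta\,\|w\|_V$ for all $w$.*

*Proof.* Write $w_v=(w_{v,\mathsf b})_{\mathsf b}$. For (a), note that $|\psi_u(w)-\psi_u(w')|\le\frac1D\sum_{v\sim u}\|w_v-w'_v\|$. Then apply Jensen's inequality and biregularity. For (b), take the indicator vector of the labels of $V$ in a satisfying labeling.

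For (c), let $\mathsf a_u$ attain the maximum in $\psi_u(w)$. Let $f_v(\mathsf b)$ be the fraction of neighbors $u$ of $v$ with $\varphi_{uv}(\mathsf a_u)=\mathsf b$. Labeling each $v$ by a maximizer of $f_v$ shows that
$$\mathbb E_v\|f_v\|^2\le\mathbb E_v\max_{\mathsf b}f_v(\mathsf b)\le\delta.$$
Hence $\mathbb E_u\psi_u(w)=\mathbb E_v\langle f_v,w_v\rangle\le\sqrt\delta\,\|w\|_V$. $\square$

**Lemma 9.** *Let $0<\omega\le1$. For $a,b\ge0$ with $a^2+b^2\le1$, let $\mathcal A(a,b)$ be the area of $\{u\ge a,\ v\ge b,\ u^2+v^2\le1\}$. Then*
$$\tfrac12(a^2+b^2)+\omega\mathcal A(a,b)\ge\tfrac12\chi(\omega).$$
*Equality holds at $a=b=a(\omega):=\sin\phi$, where $\phi=\arctan\frac\omega{1+\omega}$.*

*Proof.* Let $I(a)=\int_0^a\sqrt{1-u^2}\,du$. Inclusion–exclusion gives
$$\mathcal A(a,b)=\frac\pi4-I(a)-I(b)+ab.$$
Since $I$ is concave and $\omega\le1$, the left side of the claimed inequality is convex in $(a,b)$. Its gradient vanishes at $a=b=\sin\phi$, because $(1+\omega)\sin\phi=\omega\cos\phi$. This point is feasible, since $\phi<\pi/4$. Using $2I(\sin\phi)=\phi+\sin\phi\cos\phi$, the value there is
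$$\omega\Big(\frac\pi4-\phi\Big)=\omega\arctan\frac1{1+2\omega}.\qquad\square$$

## References

[1] C. Maheshwari, K. Kulkarni, M. Wu and S. Sastry. Adaptive incentive design with learning agents. *IEEE Trans. Autom. Control* 71(6), 2026. arXiv:2405.16716.

[2] G. Vasileiou, L. Zhang and S. Zhang. Incentive design without hypergradients: a social-gradient method. arXiv:2604.11346, 2026.

[3] L. J. Ratliff and T. Fiez. Adaptive incentive design. *IEEE Trans. Autom. Control* 66(8), 2021.

[4] G. Vasileiou, L. Zhang and S. Zhang. A no-regret framework for adaptive incentive design. arXiv:2606.02529, 2026.

[5] B. Liu, J. Li, Z. Yang, H.-T. Wai, M. Hong, Y. Nie and Z. Wang. Inducing equilibria via incentives: simultaneous design-and-play ensures global convergence. *NeurIPS*, 2022.

[6] A. Sandmo. Optimal taxation in the presence of externalities. *Swedish J. Econ.* 77, 1975.

[7] A. Galeotti, B. Golub and S. Goyal. Targeting interventions in networks. *Econometrica* 88, 2020.

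[8] R. Cole, Y. Dodis and T. Roughgarden. How much can taxes help selfish routing? *J. Comput. Syst. Sci.* 72, 2006.

[9] D. Paccagnan and M. Gairing. In congestion games, taxes achieve optimal approximation. *ACM EC*, 2021. arXiv:2105.07480.

[10] J. Li, J. Yu, B. Liu, Z. Wang and Y. Nie. Achieving hierarchy-free approximation for bilevel programs with equilibrium constraints. arXiv:2302.09734, 2023.

[11] J. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt. Performative prediction. *ICML*, 2020.

[12] M. Colombino, J. W. Simpson-Porco and A. Bernstein. Towards robustness guarantees for feedback-based optimization. *IEEE CDC*, 2019.

[13] J. J. Ye and D. L. Zhu. Optimality conditions for bilevel programming problems. *Optimization* 33, 1995.

[14] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[15] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20, 1988.

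[16] S. Simons and C. Zălinescu. Fenchel duality, Fitzpatrick functions and maximal monotonicity. *J. Nonlinear Convex Anal.* 6, 2005.

[17] G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.* 33, 2023.

[18] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

[19] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint.* Cambridge University Press, 2008.

[20] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[21] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.
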